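# Optimal Regret Bounds for Learning to Offload: When Partial Feedback Costs a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner sees i.i.d. features from an unknown distribution, decides in each round whether to offload, and receives feedback only when it does. For a class of rules of VC dimension $d$, the best general regret bound has been $O(\sqrt{dT\ln(T/d)})$. With full information, chaining removes the logarithm. We determine when it can be removed under partial feedback. Against an adaptive adversary, every class with at least two rules has minimax regret $\Theta(\sqrt T)$, $\Theta(\sqrt{T\ln T})$ or $\Theta(T)$, and two combinatorial parameters decide which. The same trichotomy holds for contextual bandits with any fixed number of actions. We also prove that halfspaces force regret $\Omega(\sqrt{dT\ln(T/d)})$ even when the losses are i.i.d. This settles the worst-case regret of two-action contextual bandits over VC classes.

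## 1. Introduction

Let $\mathcal H$ be a class of rules $h:\mathcal X\to\{0,1\}$, which serve as experts. In round $t$, a feature $X_t$ is drawn from an unknown distribution $\mu$, independently of the past. An adversary chooses $z_t\in[-1,1]$, knowing $X_t$ and the whole past, including the learner's earlier actions. The learner sees $X_t$, chooses $A_t\in\{0,1\}$, possibly at random, and loses $A_tz_t$. It observes $z_t$ only if $A_t=1$, an action we call *offloading*. The regret is

$$R_T=\sup_{h\in\mathcal H}\sum_{t=1}^T\big(A_t-h(X_t)\big)z_t .$$

We write $V_T(\mathcal H)$ for the infimum over learners of the supremum of $\mathbb E R_T$ over distributions and adversaries.

Let $d$ be the VC dimension of $\mathcal H$. Let $s$ be its *one-sided star number*: the supremum of all $r$ for which there are rules $h_1,\dots,h_r$ and points $x_1,\dots,x_r$ with $h_i(x_j)=\mathbb 1\{i=j\}$. We assume $|\mathcal H|\ge2$, so $1\le d\le s\le\infty$.

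In this paper, we prove that for all $T\ge d$,

$$\sqrt{T\big(d+\ln\min\{s,T\}\big)}\;\lesssim\; V_T(\mathcal H)\;\lesssim\;\sqrt{dT\ln\big(2\min\{s,T/d\}\big)}. \tag{1}$$

Here and below, $\lesssim$ hides a universal constant. This determines the dependence on $T$ for every class.

| Class | $V_T(\mathcal H)$ |
|---|---|
| $s<\infty$ | $\Theta(\sqrt T)$ |
| $s=\infty$ and $d<\infty$ | $\Theta(\sqrt{T\ln T})$ |
| $d=\infty$ | $\Theta(T)$ |

Our second main result needs no adversary. For halfspaces in $\mathbb R^d$ with $d\ge10$, the minimax regret is $\Theta(\sqrt{dT\ln(2T/d)})$ even when the pairs $(X_t,z_t)$ are i.i.d. and $\mu$ is known (Theorem 9). On such data, empirical risk minimization with full information has regret $O(\sqrt{dT})$. Partial feedback therefore costs an unbounded factor, although there are only two actions.

We make the usual measurability assumptions on $\mathcal H$ throughout.

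### 1.1. Motivation

In hierarchical inference (Moothedath et al., 2023), a device either accepts the answer of a local classifier, with loss $Y_t\in\{0,1\}$, or offloads the sample at a price $c$. It learns $Y_t$ only by offloading. This is our game with $z_t=c-Y_t$. All our lower bounds use $c=1/2$ and binary $Y_t$.

This application led to the model of stochastically partitioning experts (Anonymous, 2024; Datta et al., 2025). There, i.i.d. points cut a space of thresholds into cells, each cell is an expert, and the full-information regret has order $\sqrt{T\ln T}$. The lower bound in that model gives unrelated losses to different cells. It does not tell us whether the application itself needs the logarithm.

We find that the answer depends on the rule. If the device offloads when *some* confidence score is low, the regret has order $\sqrt T$. If it offloads when *all* of two or more scores are low, the order is $\sqrt{T\ln T}$. Our algorithm uses the same stochastic partitions, at many sample sizes simultaneously.

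### 1.2. Related Work

The closest result is that of Beygelzimer et al. (2011), who obtain $O(\sqrt{dT\ln(eT/d)})$ for two-action contextual bandits with i.i.d. data. To our knowledge, the best previous lower bound for VC classes was the full-information bound $\Omega(\sqrt{dT})$. Algorithms designed for hierarchical inference with adversarial losses and no local feedback have regret of order $T^{2/3}$, up to logarithms (Moothedath et al., 2023; Al-Atat et al., 2024).

Our feedback model is apple tasting (Helmbold et al., 2000). Raman et al. (2024) study it with adversarial features. Devale et al. (2026) let the learner order the features, and their agnostic bounds leave a similar logarithmic gap. For i.i.d. features and adversarial labels under full information, see Lazaric and Munos (2009), Rakhlin et al. (2011), and Wu and Szpankowski (2026). The star number comes from active learning (Hanneke and Yang, 2015). Foster et al. (2021) use it for gap-dependent bounds in contextual bandits.

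Several of our tools are borrowed. Cesa-Bianchi et al. (2017) apply chaining under partial feedback to Lipschitz policies. We use Tsallis regularization (Audibert and Bubeck, 2010) with an exponent near one, as in Eldowa et al. (2023), and an optimistic bonus like that of Exp3.P (Auer et al., 2002). Lemma 2 uses the random sampling method of Clarkson and Shor (1989). Lemma 8 uses the standard device of truncating likelihood ratios.

## 2. Chaining over Stochastic Partitions

Let $\mathcal P(m)$ be the partition of $\mathcal H$ according to the values taken on $X_1,\dots,X_m$. The *diameter* of a partition is the supremum of $\mu(h\ne h')$ over rules in a common cell. Let $D_m$ be the largest number of disagreements on $X_{m+1},\dots,X_{2m}$ between two rules in a common cell of $\mathcal P(m)$. The following facts are classical.

**Lemma 1** *For $m\ge d$, the partition $\mathcal P(m)$ has at most $(em/d)^d$ cells, and*

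$$m\,\mathbb E\operatorname{diam}\mathcal P(m)\le \mathbb E D_m\le 2d\log_2(2em/d)+2 .$$

**Proof** The count is Sauer's lemma, and the first inequality follows from Jensen's inequality. For the second, condition on the unordered collection of $2m$ points. There are at most $(2em/d)^{2d}$ pairs of patterns on it. A pair with at least $r$ disagreements has all of them in the second half with probability at most $2^{-r}$. Thus $\mathbb P(D_m\ge r)\le\min\{1,(2em/d)^{2d}2^{-r}\}$. Sum over $r\ge1$. ■

Consider nested finite partitions $\mathcal P_0=\{\mathcal H\},\mathcal P_1,\dots,\mathcal P_J$, and let $\delta_k$ be the diameter of $\mathcal P_k$. We regard cells at different levels as distinct nodes of a tree. Fix one *representative* rule in each cell of $\mathcal P_J$.

Let $q$ be a strictly positive distribution on the representatives, and let $q(u)$ be the mass of cell $u$. Define

$$p(x)=\mathbb P_{h\sim q}\big(h(x)=1\big),\qquad p_u(x)=\mathbb P_{h\sim q}\big(h(x)=1\mid h\in u\big).$$

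The *vote* of $u$ is $b_u(x)=\mathbb 1\{p_u(x)>1/2\}$. If $u$ has parent $v$, put $f_u=b_u-b_v$. A representative $h$ with cells $u_1\supseteq\dots\supseteq u_J$ then satisfies

$$h(x)=b_{\rm root}(x)+\sum_{k=1}^J f_{u_k}(x). \tag{2}$$

Let $M_k(x)=\sum_{u\in\mathcal P_k}q(u)|f_u(x)|$. Importance weighting at level $k$ has variance governed by $M_k/p$. Small cells make $M_k$ small on average, but $p$ may be just as small. The next lemma controls this effect through $s$.

**Lemma 2** *If $f_u(x)\ne0$, then $q(u)\le2p(x)$. Moreover, $M_k\le4p$, and for $0<\kappa<1$,*

$$\int_{\{p>0\}}M_k\,p^{\kappa-1}\,d\mu\le4s\,\delta_{k-1}\,(1+1/\kappa).$$

**Proof** If $f_u(x)\neq0$, then $u$ or its parent votes 1. That cell contains $u$ and has mass at most $2p(x)$.

Fix $v\in\mathcal P_{k-1}$. The rules in $v$ that disagree with its vote have mass $q(v)\min\{p_v,1-p_v\}$. A child with a different vote has at least half of its mass on these rules. Hence

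$$M_k\le4F,\qquad\text{where}\quad F=\sum_{v\in\mathcal P_{k-1}}q(v)p_v(1-p_v)\le p .$$

Draw $h\sim q$, and then draw $h'$ from $q$ conditioned on the cell of $\mathcal P_{k-1}$ that contains $h$. Then $F(x)=\mathbb P(h(x)=1,\,h'(x)=0)$.

Take $r$ independent such pairs $(h_i,h_i')$. Call $x$ *private to $i$* if $h_i(x)=1$ and $h_j(x)=0$ for all $j\ne i$. By the definition of $s$, at most $s$ indices have a private point. So the set of points that are private to some $i$ and satisfy $h'_i(x)=0$ has measure at most $s\delta_{k-1}$. Taking expectations gives

$$r\int F(1-p)^{r-1}d\mu\le s\delta_{k-1}.$$

The binomial series gives $p^{\kappa-1}=\sum_{r\ge1}a_r(1-p)^{r-1}$, with $0\le a_r=\prod_{j=1}^{r-1}(1-\kappa/j)\le r^{-\kappa}$. Therefore

$$\int_{\{p>0\}} Fp^{\kappa-1}d\mu\le s\delta_{k-1}\sum_{r\ge1}r^{-1-\kappa}\le s\delta_{k-1}(1+1/\kappa).\qquad■$$

### 2.1. The Algorithm

The learner acts arbitrarily in round 1 and then works in epochs $\{n+1,\dots,2n\}$, for $n=1,2,4,\dots$. For the epoch of length $n$, set

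$$\sigma=\big(2\min\{s,\lceil n/d\rceil\}\big)^8,\qquad \Lambda=2d\ln\sigma,\qquad\gamma=\sqrt{\Lambda/n}.$$

If $n<4\Lambda$, the learner acts arbitrarily throughout the epoch. Otherwise, let $J$ be the least $k\ge1$ with $d\sigma^k\ge n$, and let $\mathcal P_k=\mathcal P(\min\{d\sigma^k,n\})$ for $1\le k\le J$. These partitions are known when the epoch starts, and $|\mathcal P_k|\le e^{k\Lambda}$ by Lemma 1.

Level $k$ uses the parameters

$$\kappa_k=\frac1{k\Lambda},\qquad\gamma_k=2^k\gamma,\qquad\gamma_k'=2^{-k}\gamma,\qquad\eta_k=\frac{\gamma_k}{12},\qquad B_k=\frac{2k\Lambda}{\gamma'_k}.$$

Since $\sigma\ge256$, we have $\kappa_k\le1/2$. We also have $\gamma_J\le1$. For $J=1$ this follows from $n\ge4\Lambda$. For $J\ge2$ it follows from $\gamma_J^2\le 2\cdot4^J\sigma^{1-J}\ln\sigma\le32(\ln\sigma)/\sigma<1$.

The regularizer is

$$\psi(q)=\sum_{k=1}^J\sum_{u\in\mathcal P_k}\phi_k(q(u)),\qquad\phi_k(a)=-\frac{a^{1-\kappa_k}}{\eta_k\kappa_k(1-\kappa_k)}.$$

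From now on, sums over $u$ run over all cells of levels $1,\dots,J$, and $k$ denotes the level of $u$.

**Algorithm 1: Chained Votes (one epoch)**

Initialize $G(u)=S(u)=0$ for every cell. In each round $t$:

1. Let $q_t$ minimize $\sum_uq(u)G(u)+\psi(q)$ over distributions on the representatives.
2. Call $u$ *fresh* if $S(u)<B_k$. Set $r_t(u)=\gamma_k$ if $u$ is fresh, and $r_t(u)=\max\{\gamma_kq_t(u)^{\kappa_k},\gamma_k'\}$ otherwise.
3. Using $q_t$, compute $p_t=p(X_t)$ and $f_t(u)=f_u(X_t)$. Offload with probability $p_t$.
4. Compute the estimate and the bonus, both taken to be zero if $p_t=0$:
$$\hat\ell_t(u)=\frac{f_t(u)z_tA_t}{p_t}\,\mathbb 1\{p_t\ge r_t(u)\},\qquad\beta_t(u)=|f_t(u)|\min\Big\{1,\frac{r_t(u)}{p_t}\Big\}.$$
5. Add $g_t(u)=\hat\ell_t(u)-2\beta_t(u)$ to $G(u)$, and add $\beta_t(u)$ to $S(u)$.

The distribution $q_t$ is strictly positive, because $\phi_J$ has slope $-\infty$ at zero. Step 2 lets a cell collect bonus at a high rate until it has enough to cover its later estimation errors. In all cases,

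$$\max\{\gamma_kq_t(u)^{\kappa_k},\gamma_k'\}\le r_t(u)\le\gamma_k\le1. \tag{3}$$

Write $\ell_t(u)=f_t(u)z_t$. Let $\mathbb E_t$ denote expectation over $A_t$, given the past, $X_t$ and $z_t$.

**Lemma 3** *Omitting $t$ and $u$ from the notation, for every $0<\lambda\le r$ we have*

$$\mathbb E_te^{\lambda(\hat\ell-\ell-\beta)}\le1,\qquad\mathbb E_t[\ell-g]\le3\beta,\qquad|g|\le3/r,\qquad\mathbb E_tg^2\le9\beta/r .$$

**Proof** If $p_t<r$, then $\hat\ell=0$ and $|\ell|\le\beta\le1$, and all four claims follow.

Otherwise $\mathbb E_t\hat\ell=\ell$, $|\hat\ell|\le1/r$ and $\mathbb E_t\hat\ell^2\le|f|/p_t=\beta/r$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathbb E_te^{\lambda\hat\ell}\le1+\lambda\ell+\lambda\beta\le e^{\lambda(\ell+\beta)}$. The other claims follow from $\beta\le1\le1/r$ and the triangle inequality, applied in $L^2$ for the last one. ■

**Lemma 4** *On every sample path, every representative with cells $u_1,\dots,u_J$ satisfies*

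$$\sum_t\Big(\sum_uq_t(u)g_t(u)-\sum_kg_t(u_k)\Big)\le\sum_k\frac{2ek\Lambda}{\eta_k}+\sum_{t,u}\eta_kq_t(u)^{1+\kappa_k}g_t(u)^2 .$$

**Proof** We use the standard bound for follow-the-regularized-leader (Lattimore and Szepesvári, 2020, Theorem 28.5). With $D_\phi$ denoting Bregman divergence, it bounds the left side by

$$\max\psi-\min\psi+\sum_{t,u}\Big[\big(q_t(u)-q_{t+1}(u)\big)g_t(u)-D_{\phi_k}\big(q_{t+1}(u),q_t(u)\big)\Big].$$

We have $\psi\le0$ and $\sum_{u\in\mathcal P_k}q(u)^{1-\kappa_k}\le|\mathcal P_k|^{\kappa_k}\le e$. This gives the first term.

Now fix a cell, drop the index $k$, and put $a=q_t(u)$. Its bracket is at most $\Phi(g_t(u))$, where

$$\Phi(g)=\sup_{a'\ge0}\big[(a-a')g-D_\phi(a',a)\big].$$

Put $y=\eta a^\kappa g$. By (3) and Lemma 3, we only need $|y|\le1/4$. The supremum is attained at $a'=a(1+\kappa y)^{-1/\kappa}$, and $\Phi'(g)=a-a'$. Bernoulli's inequality gives $(1+\kappa y)^{-1/\kappa-1}\le2$ on this range, so $|\Phi'(g)|\le2a|y|$. Integrating from $\Phi(0)=0$ gives $\Phi(g)\le\eta a^{1+\kappa}g^2$. ■

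**Theorem 5** *For every distribution, every adaptive adversary and every $T\ge d$, Chained Votes satisfies*

$$\mathbb ER_T\lesssim\sqrt{dT\ln\big(2\min\{s,T/d\}\big)}.$$

**Proof** We show that an epoch of length $n$ has expected regret $\lesssim\sqrt{n\Lambda}$. Summing over epochs then proves the theorem; an incomplete last epoch is padded with $z_t=0$. The claim is trivial if $n<4\Lambda$, so assume $n\ge4\Lambda$.

By Lemma 1, replacing each rule by its representative costs at most $\mathbb ED_n\lesssim\sqrt{dn}$. Replacing $A_t$ by $p_t$ does not change the learner's expected loss. By (2), a representative $h$ satisfies

$$\big(p_t-h(X_t)\big)z_t=\sum_uq_t(u)\ell_t(u)-\sum_k\ell_t(u_k).$$

Add and subtract $g_t$, and apply Lemma 4. By (3) and Lemma 3, the conditional mean of $\eta_kq_t(u)^{1+\kappa_k}g_t(u)^2$ is at most $q_t(u)\beta_t(u)$. The expected regret against the best representative is therefore at most

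$$\sum_k\frac{2ek\Lambda}{\eta_k}+\sum_k\mathbb E\max_{u\in\mathcal P_k}\sum_t\big(g_t(u)-\ell_t(u)\big)+4\,\mathbb E\sum_{t,u}q_t(u)\beta_t(u). \tag{4}$$

The first term is $\lesssim\Lambda/\gamma$.

*Step 1: estimation errors.* Condition on the partitions. Let $U(u)$ be the sum of $\hat\ell_t(u)-\ell_t(u)-\beta_t(u)$ over the rounds in which $u$ is fresh. Let $U'(u)$ be the same sum over the other rounds. If there are any such other rounds, the total bonus of $u$ is at least $B_k$. Hence

$$\sum_t\big(g_t(u)-\ell_t(u)\big)\le U(u)+\big(U'(u)-B_k\big)_+ .$$

Freshness is determined before each round, so Lemma 3 gives $\mathbb Ee^{\gamma_kU(u)}\le1$ and $\mathbb Ee^{\gamma'_kU'(u)}\le1$. Consequently,

$$\mathbb E\max_{u\in\mathcal P_k}U(u)\le\frac{k\Lambda}{\gamma_k},\qquad\mathbb E\sum_{u\in\mathcal P_k}\big(U'(u)-B_k\big)_+\le\frac{e^{k\Lambda-\gamma_k'B_k}}{\gamma_k'}=\frac{e^{-k\Lambda}}{\gamma_k'}.$$

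As $e^{-\Lambda}\le256^{-2}$, the second term of (4) is $\lesssim\Lambda/\gamma$.

*Step 2: the cost of the bonuses.* Call $(t,u)$ *exceptional* if $u$ is fresh in round $t$ and $q_t(u)<e^{-2k\Lambda}$. A cell receives total bonus at most $B_k+1$ while it is fresh. The exceptional pairs thus contribute at most

$$\sum_ke^{-k\Lambda}(B_k+1)\lesssim\Lambda/\gamma$$

to $\sum_{t,u}q_t(u)\beta_t(u)$.

For any other pair, $r_t(u)\le e^2\gamma_kq_t(u)^{\kappa_k}+\gamma_k'$. By the first two claims of Lemma 2, the nonexceptional pairs at level $k$ in a round with $p_t>0$ contribute at most

$$2e^2\gamma_k\,M_k(X_t)\,p_t^{\kappa_k-1}+4\gamma_k'. \tag{5}$$

Rounds with $p_t=0$ contribute nothing. For $k=1$, the quantity (5) is $\lesssim\gamma$, since $M_1\le4p$.

If a level $k\ge2$ exists, then $\sigma<n/d$, which forces $\sigma=(2s)^8$. In particular, $sd\le\sigma^{1/4}$. Lemma 1 gives $\mathbb E\delta_{k-1}\lesssim k\sigma^{1-k}\ln\sigma$. Since $X_t$ is independent of $q_t$ and of the partitions, Lemma 2 yields

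$$\mathbb E\big[M_k(X_t)p_t^{\kappa_k-1}\mathbb 1\{p_t>0\}\big]\lesssim sk\Lambda\,\mathbb E\delta_{k-1}\lesssim k^2\sigma^{5/4-k}\ln^2\sigma\lesssim k^2\,16^{-k}.$$

So the expectation of (5), summed over $k$, is $\lesssim\gamma$.

Altogether, (4) is $\lesssim\Lambda/\gamma+\gamma n=2\sqrt{n\Lambda}$. ■

## 3. Lower Bound

The adversary makes offloading profitable at many hidden points. It withdraws the profit from any point about which the learner has collected substantial evidence.

**Theorem 6** *There is a constant $N_0$ with the following property. Suppose that $\mathcal X$ contains $k$ disjoint groups of $N$ points. Suppose also that every selection of at most one point per group is the trace of some rule of $\mathcal H$ on these $kN$ points. If $N_0\le N\le(T/k)^{1/3}$, then*

$$V_T(\mathcal H)\gtrsim\sqrt{kT\ln N}.$$

**Proof** Let $\mu$ be uniform on the $kN$ points, let $z_t=1/2-Y_t$, and put

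$$\Delta=\frac N{40}\sqrt{\frac{k\ln N}T}\le\frac1{40}.$$

Secretly mark each point independently, with odds $N^{-1/2}$. All points start *open*. The label $Y_t$ is Bernoulli with mean $1/2+\Delta$ if $X_t$ is marked and open, and with mean $1/2-\Delta$ otherwise.

Let $S_x$ be the log-likelihood ratio, marked against unmarked, of the labels that the learner has observed at $x$ while $x$ was open. The adversary closes $x$ permanently once $|S_x|\ge\frac14\ln N$.

The set of open points is a function of the learner's observations, and the conditional law of each observation involves at most one mark. Given the observations, the marks are therefore independent, with odds $N^{-1/2}e^{S_x}$. At an open point, these odds lie between $N^{-3/4}$ and $N^{-1/4}\le1/4$. Thus each offload has conditional expected loss at least $\Delta/2$.

Let $Q$ be the number of offloads. If $\mathbb EQ\ge T/N$, comparison with the empty selection gives $\mathbb ER_T\ge\Delta T/(2N)$, as required. Assume from now on that $\mathbb EQ<T/N$.

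An offload at an open point $x$ changes $S_x$ by at most $5\Delta$. The conditional mean of this change is at most $10\Delta^2$ in absolute value. The function $\omega(y)=\sqrt{1+y^2}-1$ has first and second derivatives bounded by 1, so

$$\mathbb E\sum_x\omega(S_x)\le23\Delta^2\,\mathbb EQ .$$

A closed point has $\omega(S_x)\ge\frac18\ln N$. The expected number of closed points is thus at most $184\Delta^2T/(N\ln N)\le kN/8$. In expectation, at least $3k/4$ groups end with half or more of their points open.

Given the observations, such a group contains an open marked point with probability at least $1-\exp(-N^{1/4}/4)\ge2/3$. Let the comparator select one such point in every group that has one. It selects at least $k/2$ points in expectation.

For each point $x$, write $\sum_t\mathbb 1\{X_t=x\}z_t$ as the sum of its conditional means, given the marks and the past, plus a martingale $\xi_x$. For a selected point, the conditional means sum to $-\Delta T/(kN)$. For every point, $\mathbb E\xi_x^2\le T/(4kN)$. Hence the largest $|\xi_x|$ in a group has mean at most $\frac12\sqrt{T/k}$.

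The learner's expected loss is nonnegative, so

$$\mathbb ER_T\ge\frac{\Delta T}{2N}-\frac{\sqrt{kT}}2=\frac{\sqrt{kT}}{2}\Big(\frac{\sqrt{\ln N}}{40}-1\Big).$$

This proves the claim for large $N_0$. ■

**Corollary 7** *The bounds (1) and the trichotomy of Section 1 hold.*

**Proof** The upper bound in (1) is Theorem 5. Fair labels with the uniform distribution on $d$ shattered points give the classical bound $V_T\gtrsim\sqrt{dT}$ for $T\ge d$. If $d=\infty$, using $T$ shattered points gives $V_T\gtrsim T$, while $V_T\le T$ always.

Next take $N=\min\{s-1,\lfloor T^{1/3}\rfloor\}$, and choose $N+1$ rules and points as in the definition of $s$. On the first $N$ points, these rules give all singletons and the empty set. If $N\ge N_0$, apply Theorem 6 with $k=1$. Otherwise $\ln\min\{s,T\}$ is bounded by a constant. ■

The upper bound in (1) is also attained as a function of $d$ and $s$. The class of all selections from $d$ groups of $N$ points has VC dimension $d$ and $s=dN$. For $N\ge d$, the lower bounds above match Theorem 5 at every $T\ge d$.

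## 4. Losses Drawn I.I.D.

An i.i.d. environment cannot react to the learner's evidence. Instead, we hide a thin profitable set in such a way that partial evidence does not reveal where to sample next.

Consider a distribution $\mu$ and a random rule $h$, and put $\Gamma(x,x')=\mathbb P(h(x')=1\mid h(x)=1)$. Call the pair *$\varepsilon$-diffuse* if:

1. $\mathbb P(h(x)=1)=\varepsilon$ for every $x$, and $\mu(h=1)=\varepsilon$ for every realization of $h$;
2. for every $x$, $\int\Gamma(x,x')^2\,\mathbb 1\{\Gamma(x,x')>\varepsilon^{2/3}\}\,d\mu(x')\le16\varepsilon^{7/3}$.

Set $\Delta=\varepsilon\sqrt{\ln(1/\varepsilon)}/120$. Given $h$, let $P_h$ be the law under which the pairs $(X_t,Y_t)$ are i.i.d., with $X_t\sim\mu$. The label $Y_t$ is Bernoulli with mean $1/2+\Delta$ if $h(X_t)=1$, and with mean $1/2-\Delta$ otherwise. With $z_t=1/2-Y_t$, the expected regret against $h$ is $\Delta$ times the expected number of *errors*, meaning rounds with $A_t\ne h(X_t)$.

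**Lemma 8** *Let $1/\varepsilon$ be a sufficiently large even integer, and let $T=\varepsilon^{-4}$. For an $\varepsilon$-diffuse pair, every learner makes at least $\varepsilon T/8$ errors in expectation over $h$ and the data.*

**Proof** Put $Q=\varepsilon T/2$, $m=30\varepsilon Q$ and $L=\varepsilon^{-1/20}$. Until Step 3, truncate the learner so that it stops offloading after $Q$ offloads. Call an offload a *hit* if $h(X_t)=1$.

Let $P_0$ be the law under which all labels have mean $1/2-\Delta$. Let $\rho$ be the likelihood ratio of Bernoulli$(1/2+\Delta)$ to Bernoulli$(1/2-\Delta)$. Then $|\rho-1|\le8\Delta$ and $\mathbb E_0\rho^2\le1+22\Delta^2$.

The likelihood ratio of $P_h$ to $P_0$ on the learner's observations is the product of $\rho(Y_t)$ over the hits. Let $Z_t(h)$ be this product, frozen when it first exceeds $L$. Let $W_t(x)$ be the average of $Z_t(h)$ under the prior conditioned on $h(x)=1$.

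*Step 1: no point looks promising.* Fix $x$. Under $P_0$, given the past, $X_t$ and $A_t$, the increment of $W_t(x)$ is centered. Its absolute value is at most $8\Delta LA_t\Gamma(x,X_t)$.

Put $a=32L^4\Delta^2\le1$ and $\Gamma_t=\Gamma(x,X_t)$. By Hoeffding's lemma, the conditional mean of $e^{L(W_t(x)-W_{t-1}(x))}$ is at most

$$\exp(aA_t\Gamma_t^2)\le\exp(a\varepsilon^{4/3}A_t)\,\big(1+2a\Gamma_t^2\mathbb 1\{\Gamma_t>\varepsilon^{2/3}\}\big).$$

Average over $X_t$ and use condition 2. It follows that

$$\exp\Big(L\big(W_t(x)-1\big)-a\varepsilon^{4/3}\sum_{j\le t}A_j-32a\varepsilon^{7/3}t\Big)$$

is a supermartingale starting at 1. The two subtracted terms total at most

$$33a\varepsilon^{7/3}T=O\big(\varepsilon^{2/15}\ln(1/\varepsilon)\big).$$

For small $\varepsilon$, we therefore have

$$\mathbb E_0\big(W_t(x)-2\big)_+\le\mathbb E_0e^{L(W_t(x)-2)}\le2e^{-L}. \tag{6}$$

*Step 2: there are few hits.* Change measure to $P_0$ and average over $h$. The expected number of hits in rounds with $Z_{t-1}(h)\le L$ is then at most

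$$\varepsilon\sum_t\mathbb E_0\big[A_tW_{t-1}(X_t)\big]\le\varepsilon\big(2Q+2Te^{-L}\big)\le3\varepsilon Q .$$

Here we used (6) and the independence of $X_t$ from the past. By Markov's inequality, there are $m$ or more such hits with probability at most $1/10$.

Under $P_h$, the labels of successive hits may be read from an i.i.d. Bernoulli$(1/2+\Delta)$ sequence. Along this sequence the likelihood ratio is a submartingale, with factors of mean $\mathbb E_0\rho^2$. By Doob's inequality, it exceeds $L$ within the first $m$ hits with probability at most

$$(1+22\Delta^2)^m/L\le\varepsilon^{1/40}.$$

Hence the truncated learner has fewer than $m$ hits with probability at least $4/5$.

*Step 3: counting errors.* The number of rounds with $h(X_t)=1$ is binomial with mean $2Q$. So, with probability at least $1/2$, this number is at least $Q$ and the truncated learner has fewer than $m$ hits.

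Consider the original learner on this event. If it offloads $Q$ times or more, then at least $Q-m$ of its first $Q$ offloads are errors. Otherwise it coincides with the truncated learner and misses at least $Q-m$ rounds with $h(X_t)=1$. Since $Q-m\ge Q/2$, the expected number of errors is at least $Q/4$. ■

**Theorem 9** *Let $T/d$ exceed a sufficiently large constant. For every learner, there are an i.i.d. environment and a fixed rule against which its expected regret is*

$$\gtrsim\sqrt{dT\ln(T/d)} .$$

*This holds, even if $\mu$ is known, for each of the following classes:*

*(a) the bands $\mathbb 1\{|\langle w,x\rangle|\le1\}$ in $\mathbb R^d$, for $d\ge4$;*

*(b) the halfspaces $\mathbb 1\{\langle w,x\rangle\ge0\}$ in $\mathbb R^d$, for $d\ge10$;*

*(c) a class of VC dimension at most $d$, depending on $T$, for $d\ge3$.*

**Proof** We first construct diffuse pairs.

(a) Let $\mu$ and $w$ be uniform on the unit sphere of $\mathbb R^4$. Let $h(x)=\mathbb 1\{|\langle w,x\rangle|\le\theta\}$, with $\theta$ chosen so that condition 1 holds. The projection of $w$ on any plane through the origin is uniform on the unit disk. In particular, $\varepsilon\ge\theta$.

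If $x$ and $x'$ make an angle $\varphi$, the two corresponding strips in their plane meet in area $4\theta^2/\sin\varphi$. Hence $\Gamma(x,x')\le2\varepsilon/\sin\varphi$. For uniform $x'$, the angle has density $\frac2\pi\sin^2\varphi$ on $[0,\pi]$. The integral in condition 2 is thus at most

$$\frac{8\varepsilon^2}\pi\,\big|\{\varphi\in[0,\pi]:\sin\varphi<2\varepsilon^{1/3}\}\big|\le16\varepsilon^{7/3}.$$

(b) On the sphere, the same rule is $\mathbb 1\{\langle\theta^2I-ww^\top,xx^\top\rangle\ge0\}$. This is a halfspace in the ten-dimensional space of symmetric $4\times4$ matrices.

(c) Let $\mathbb F$ be a field with $1/\varepsilon$ elements, and let $\mu$ be uniform on $\mathbb F^3$. Let $h$ indicate the graph of a uniformly random affine map $\mathbb F^2\to\mathbb F$. Then $\Gamma(x,x')\le\varepsilon$ unless $x'=x$, which has probability $\varepsilon^3$. So the pair is diffuse. Among four coplanar points, one lies in the affine hull of the others, so the VC dimension is at most 3.

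Now take $k=\lfloor d/4\rfloor$, $\lfloor d/10\rfloor$ or $\lfloor d/3\rfloor$ independent copies, respectively. In (a) and (b), each copy uses its own block of coordinates, and its features vanish outside that block. In (c), the copies have disjoint domains and we use the product class. In each case, the $k$ hidden rules combine into one rule of the class.

In each round, pick a copy uniformly at random. Let $1/\varepsilon$ be the largest power of two with $\varepsilon^{-4}\le T/k$. Each copy is picked at least $\lfloor T/k\rfloor$ times with probability at least $1/2$. Condition on the sequence of picks and on all data in the other copies, and apply Lemma 8. The expected regret is at least

$$k\Delta\varepsilon^{-3}/16\gtrsim\sqrt{kT\ln(T/k)}.$$

Some realization of the hidden rules attains this average. ■

## 5. Contextual Bandits

Let $\Pi$ be a class of policies $\pi:\mathcal X\to\{1,\dots,K\}$. Features are i.i.d. as before. An adaptive adversary chooses losses $l_t(a)\in[0,1]$, and the learner sees only the loss of its own action. Put $\mathcal H_a=\{\mathbb 1\{\pi(\cdot)=a\}:\pi\in\Pi\}$. Let $d$ and $s$ be the largest VC dimension and the largest one-sided star number among the classes $\mathcal H_a$.

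**Theorem 10** *The minimax expected regret against $\Pi$ satisfies (1), with constants depending only on $K$, and obeys the same trichotomy. For $K=2$, the lower bounds of Theorem 9 also hold.*

**Proof** For the lower bounds, give action $a$ the loss $1-Y_t$ and every other action the loss $1/2$. This is the offloading game for $\mathcal H_a$ with $z_t=1/2-Y_t$.

For the upper bound, partition $\Pi$ by the actions taken on the sample. Then $|\mathcal P_k|\le e^{Kk\Lambda}$, and the disagreement bounds of Lemma 1 hold for each $\mathcal H_a$. Replace $\Lambda$ by $K\Lambda$ in $\kappa_k$, in $B_k$ and in the definition of exceptional pairs. Halve $\eta_k$, and follow a policy drawn from $q_t$.

Run steps 2, 4 and 5 separately for each action $a$, with its own votes, probability $p_t$ and counter $S(u)$. Use $l_t(a)$ in place of $z_t$ and $\mathbb 1\{A_t=a\}$ in place of $A_t$. Add the sum of the resulting values $g_t(u,a)$ to $G(u)$.

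A cell and its parent each have at most one strict majority action, so at most two of these values are nonzero. The halving of $\eta_k$ therefore preserves the condition $|y|\le1/4$ in Lemma 4. It also absorbs the factor 2 in $(\sum_ag_t(u,a))^2\le2\sum_ag_t(u,a)^2$. We obtain (4), with its first term multiplied by $2K$ and its last two terms summed over actions. Steps 1 and 2 of the proof of Theorem 5 then apply to each action. ■

For $K=2$, the condition $s<\infty$ is equivalent to finiteness of the usual star number of Hanneke and Yang (2015).

## 6. Applications

Suppose that a device computes $d$ scores $x_1,\dots,x_d$ for each sample. For $T\ge d$, the minimax regret has the following orders.

| The device offloads when | Minimax regret |
|---|---|
| $x_1\le\theta_1$ | $\sqrt T$ |
| $x_j\le\theta_j$ for some $j$ | between $\sqrt{dT}$ and $\sqrt{dT\ln(2d)}$ |
| $x_j\le\theta_j$ for all $j$, with $d\ge2$ | $\sqrt{dT\ln(2T/d)}$ |
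| $\lvert\langle w,x\rangle\rvert\le1$, with $d\ge4$ | $\sqrt{dT\ln(2T/d)}$, even for i.i.d. losses |

For the second row, a rule with a private point must have the strictly largest threshold in some coordinate. Hence $s\le d$. The VC dimension is $d$, so (1) applies. The first row is the case $d=1$.

For the third row, the VC dimension is again $d$. Form $\lfloor d/2\rfloor$ disjoint pairs of coordinates. For each pair, take the points $\big(\frac i{N+1},1-\frac i{N+1}\big)$, for $1\le i\le N$, with all other coordinates zero. The thresholds can select any one of these points, or none, independently for each pair. Apply Theorems 5 and 6.

The last row follows from Theorems 5 and 9, since bands have VC dimension $\Theta(d)$. In the last two rows, the bound $\sqrt{dT}$ covers the case of bounded $T/d$.

**Next Steps:**

1. For an individual class with $s<\infty$, (1) leaves a gap between $d+\ln s$ and $d\ln(2s)$. Is there a parameter that determines the regret up to a universal constant?
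2. The trichotomy concerns adaptive adversaries. For oblivious or i.i.d. losses, Theorems 5 and 9 still apply, but we have not characterized which classes with $s=\infty$ need the logarithm.
3. Chained Votes maintains up to $T^{O(d)}$ cells. Can the same regret be reached with an optimization oracle?
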